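\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
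\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\ns}{ns}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\med}{median}

\title{Near-Optimal Sampling Complexity for Sparse PCA\\ from Incomplete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We ask how many independently sampled elements of an arbitrary $m\times n$
matrix are needed to find $k$ principal components, each $r$-sparse, whose
variance is within an additive $\epsilon$ of optimal. Kundu, Drineas and
Magdon-Ismail showed that $\tilde O(\epsilon^{-2}k^2\tilde k\max\{m,n\})$
elements suffice, where $\tilde k$ is the stable rank. With the same sampling
distribution and a different estimator, we reduce this to
\[
O\Big(\epsilon^{-2}k\tilde k\min\{k,\tilde k\}\,r\Lambda
+\epsilon^{-1}k\tilde k\sqrt{mr\Lambda}\Big),
\qquad \Lambda=\log(ek\tilde k/\epsilon).
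\]
The bound is independent of $n$ and grows as $\sqrt m$. For bounded stable rank
it is linear in $k$ up to the logarithm, which answers a question of those
authors in that case. Once $m$ exceeds a threshold depending only on
$k,\tilde k,\epsilon$, we prove that no estimator can improve the second term by
more than a constant, or the first by more than $O(\Lambda)$.
\end{abstract}

\section{Introduction}

Principal components analysis (PCA) summarizes a data set by the few directions
along which it varies most. Such a direction usually involves every feature,
which makes it hard to interpret. Sparse PCA allows each direction to use only a
few features.

Our subject is the amount of data that sparse PCA needs. We see a small random
sample of the entries of the data matrix, and must return sparse components that
are nearly optimal for the whole matrix. The known guarantees for arbitrary
matrices first approximate the matrix and then compute its sparse components.
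We show that the components can be found from far fewer entries than it takes to
approximate the matrix.

To be precise, let $\A\in\R^{m\times n}$ be nonzero, with one row for each of $m$
data points, and let $\tilde k=\norm{\A}_F^2/\norm{\A}_2^2$ be its stable rank.
The sparse PCA problem is
\begin{equation}\label{eq:spca}
\max_{\V\in\cS}\ \trace(\V^T\A^T\A\V),\qquad
\cS=\{\V\in\R^{n\times k}:\ \V^T\V=\mathbf I,\ \norm{\V^{(a)}}_0\le r
\text{ for all }a\}.
\end{equation}
We call $\V\in\cS$ \emph{$\epsilon$-optimal} if its value is within
$\epsilon\norm{\A}_2^2$ of the maximum. A \emph{sample} is a position $(i,j)$,
drawn independently from a distribution $p$, together with the numbers $\A_{ij}$
and $p_{ij}$. We say that $p$ is \emph{$(\kappa,\nu)$-balanced} if, with the
convention $0/0=0$,
\begin{equation}\label{eq:balanced}
\frac{\A_{ij}^2}{p_{ij}}\le\kappa\norm{\A}_2^2\quad\text{for all }i,j,
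\qquad
\sum_{i=1}^m\frac{\A_{ij}^2}{p_{ij}}\le\kappa\nu\norm{\A}_2^2\quad\text{for all }j.
\end{equation}
The first condition implies $\kappa\ge\tilde k$, and it implies the second with
$\nu=m$. Our algorithms take $\kappa$ and $\nu$ as inputs. The main example is
the hybrid $(\ell_1,\ell_2)$ distribution. Since $|\A_{ij}|\le\norm{\A}_2$, it is
$(\kappa,m)$-balanced as follows:
\begin{equation}\label{eq:hybrid}
p_{ij}=\alpha\frac{|\A_{ij}|}{\norm{\A}_{\ell_1}}
+(1-\alpha)\frac{\A_{ij}^2}{\norm{\A}_F^2},
\qquad
\kappa=\frac{\tilde k}{\alpha\tilde k\norm{\A}_2/\norm{\A}_{\ell_1}+1-\alpha}.
\end{equation}
So $\kappa=O(\tilde k)$ when $\alpha\in[0,1]$ is bounded away from $1$.

Kundu, Drineas and Magdon-Ismail \cite[Theorem 2]{KDM15} (see also \cite{KDM17})
proved that
\begin{equation}\label{eq:old}
O\Big(\frac{\kappa k^2\max\{m,n\}}{\epsilon^2}\log\frac{m+n}{\delta}\Big)
\end{equation}
samples from \eqref{eq:hybrid} give an $\epsilon$-optimal solution with
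probability $1-\delta$; their $\rho^2$ is $\kappa\max\{m,n\}$. They asked whether
$k^2$ can be replaced by $k$. Their proof builds a sparse sketch $\tilde\A$ with
$\norm{\A-\tilde\A}_2=O(\epsilon/k)\norm{\A}_2$, and any element-wise sparsifier
\cite{AM07,AKL13,BKKS21} can be used for this step. The strongest we know is due
to Braverman, Krauthgamer, Krishnan and Sapir \cite{BKKS21}. It leads to
\begin{equation}\label{eq:bkks}
\tilde O\Big(\frac{\tilde kk^2\ns(\A)}{\epsilon^2}
+\frac{k\sqrt{\tilde k\ns(\A)\min\{m,n\}}}{\epsilon}\Big)
\end{equation}
samples, where the numerical sparsity $\ns(\A)$ is the largest value of
$\norm{\vx}_1^2/\norm{\vx}_2^2$ over the nonzero rows and columns $\vx$ of $\A$.
For dense data this is still linear in $\max\{m,n\}$. No sparsifier can avoid
that, because a good sketch of the all-ones matrix must touch most rows and most
columns.

We therefore estimate only what \eqref{eq:spca} uses, the variance along sparse
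directions.

\begin{theorem}[Sparse Variances from Samples]\label{thm:uniform}
Let $p$ be $(\kappa,\nu)$-balanced, let $\xi\in(0,1]$, $\eta>0$,
$\delta\in(0,1)$, and put $D=r\log(e\kappa/\xi)+\log(2/\delta)$.
Algorithm~\ref{alg:main} takes $O(\kappa D/\xi+\kappa\sqrt{\nu D}/\eta)$ samples
and returns a function $\hat f$ with finitely many values. With probability at
least $1-\delta$, every $r$-sparse unit vector $\vv$ satisfies
\[
\big|\hat f(\vv)-\norm{\A\vv}^2\big|
\le 7\sqrt\xi\,\norm{\A}_2\norm{\A\vv}+(13\xi+\eta)\norm{\A}_2^2 .
\]
\end{theorem}

The leading error term scales with $\norm{\A\vv}$. This saves a factor of $k$ at
small stable rank, since few orthonormal directions can then have large variance.
Throughout the paper we write
\[
q=\min\{k,\kappa\},\qquad \Lambda=\log(ek\kappa/\epsilon).
\]
Maximizing the estimated variance gives our main result.

\begin{theorem}[Sampling Complexity Independent of the Dimension]\label{thm:main}
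Let $p$ be $(\kappa,\nu)$-balanced, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. Run
Algorithm~\ref{alg:main} with $\xi=\epsilon^2/(900kq)$ and $\eta=\epsilon/(5k)$,
and let $\hat\V$ maximize $\sum_{a=1}^k\hat f(\V^{(a)})$ over $\cS$. Then $\hat\V$
is $\epsilon$-optimal with probability at least $1-\delta$, and the number of
samples is
\[
O\left(\frac{\kappa kq}{\epsilon^2}\Big(r\Lambda+\log\frac1\delta\Big)
+\frac{\kappa k}{\epsilon}\sqrt{\nu\Big(r\Lambda+\log\frac1\delta\Big)}\right).
\]
\end{theorem}

Take $\nu=m$ and compare with \eqref{eq:old}. Apart from logarithms,
$k^2\max\{m,n\}$ has become $kqr+\epsilon k\sqrt{mr}$. For a square matrix and
fixed $k,r,\kappa,\epsilon,\delta$, the count falls from $O(n\log n)$ to
$O(\sqrt n)$, so most rows and columns are never seen. The new bound is at most a
constant times \eqref{eq:old} whenever $\epsilon\ge(m+n)^{-O(1)}$. It also gives
the bound $\tilde O(\kappa k\max\{m,n\}/\epsilon^2)$ asked for in \cite{KDM15}
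whenever $qr=O(\max\{m,n\})$. This covers every $r$ if $\kappa$ is bounded.

Theorem~\ref{thm:main} can also exploit numerical sparsity. Let
$Z=\sum_j\norm{\A^{(j)}}_1^2$, and mix $\ell_2$ sampling with one of the
distributions of \cite{BKKS21}:
\[
p_{ij}=\frac{\A_{ij}^2}{2\norm{\A}_F^2}+\frac{|\A_{ij}|\,\norm{\A^{(j)}}_1}{2Z}.
\]
Then $\sum_i\A_{ij}^2/p_{ij}\le2Z\le2\ns(\A)\norm{\A}_F^2$, so $p$ is
$(2\tilde k,\ns(\A))$-balanced. Up to logarithms, the factor $k^2\ns(\A)$ in
\eqref{eq:bkks} becomes $kqr+\epsilon k\sqrt{r\ns(\A)}$, and the term containing
$\min\{m,n\}$ disappears. Thus \eqref{eq:bkks} can be better by more than
logarithms only if every row and column of $\A$ is already numerically sparser
than the components we seek.

Both terms in Theorem~\ref{thm:main} are necessary. We show this with matrices of
signs. For these, all the distributions above are uniform, and they are
$(\kappa,m)$-balanced if $\tilde k\le\kappa$.

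\begin{theorem}[Lower Bounds]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $k\ge1$,
$r\ge2$, $\kappa\ge16$, $0<\epsilon\le1/400$ and $m\ge100k\kappa^2/\epsilon^2$.
Suppose an algorithm reads $s$ entries and returns an $\epsilon$-optimal solution
with probability at least $9/10$, for every $\A\in\{\pm1\}^{m\times n}$ with
$k\le n\le rk\kappa/\epsilon$ and $\tilde k\le\kappa$.
\begin{enumerate}
\item[(a)] If the positions read are independent of the entries of $\A$ (their
joint law may be arbitrary), then $s\ge c\,\kappa kqr/\epsilon^2$.
\item[(b)] If the positions are moreover i.i.d.\ and uniform, then
$s\ge c\,\kappa k\sqrt{mr\Lambda}/\epsilon$.
\end{enumerate}
\end{theorem}

In this range, Theorems~\ref{thm:main} and~\ref{thm:lower} determine the
worst-case sampling complexity to within a factor $O(\Lambda)$. If also
$m\ge q^2r\Lambda/\epsilon^2$, it is exactly
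$\Theta(\kappa k\sqrt{mr\Lambda}/\epsilon)$. Part (a) shows that the first term
must be quadratic in $k$ until $k$ reaches the stable rank.

\paragraph{Discussion.}
Theorem~\ref{thm:main} concerns samples and not running time. Like the guarantee
in \cite{KDM15}, it refers to an exact maximizer, and sparse PCA is NP-hard even
with complete data \cite{M17}. Unlike their sketch, however, our $\hat f$ is itself
built from a net of size exponential in $r$. Section~\ref{sec:fast} gives a
polynomial-time sketch that can be handed to a sparse PCA solver, at the cost of a
factor $O(r\log(n/\delta))$ in samples. Section~\ref{sec:rows} removes the
dependence on $m$ when the sampler can return to a row.

Related effects are known under statistical or structural assumptions. For
i.i.d.\ sub-Gaussian rows whose covariance has a sparse top eigenvector and an
eigengap, rates governed by $r\log n$ were obtained by Vu and Lei \cite{VL12} and,
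with missing entries, by Lounici \cite{L13}. Lounici's lower bound, like our
part~(b), is quadratic in the sampling rate. For incoherent low-rank matrices and
block models, about $\sqrt{mn}$ entries reveal the singular vectors on the short
side \cite{FP16,CLCPC21,SZ24}; see also \cite{CLV23,ZZNL26}. These works recover
the Gram matrix from products of distinct observations in a row, and we use that
idea too. We assume no model for the rows, no eigengap and no incoherence. We also
borrow the removal of low-variance features from Johnstone and Lu \cite{JL09}, and
the uniform median-of-means method from Lugosi and Mendelson \cite{LM19a,LM19b}.

\paragraph{Notation.}
Matrices are bold capitals and vectors are bold lowercase letters. We write
$\X_{(i)}$ for row $i$ and $\X^{(j)}$ for column $j$ of $\X$. The spectral,
Frobenius and entrywise $\ell_1$ norms are $\norm{\X}_2$, $\norm{\X}_F$ and
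$\norm{\X}_{\ell_1}$. For a vector, $\norm{\vv}$ is the Euclidean norm,
$\norm{\vv}_0$ counts the nonzero entries, and $\vv_J$ is $\vv$ with the entries
outside $J$ set to zero. Logarithms are natural, $[n]=\{1,\dots,n\}$, and
$\tilde O$ hides logarithmic factors. A random vector has \emph{spread}
$(\lambda,\tau)$, where $\lambda,\tau>0$, if its covariance matrix has spectral
norm at most $\lambda$ and trace at most $\tau$. We will use the bound
\begin{equation}\label{eq:frob}
|\trace(\V^T\X\V)|\le\norm{\V\V^T}_F\norm{\X}_F=\sqrt k\,\norm{\X}_F
\qquad(\V\in\cS).
\end{equation}

\section{Sparse PCA from Many Small Sketches}

This section proves Theorems~\ref{thm:uniform} and~\ref{thm:main}. By scaling, we
assume throughout it that $\norm{\A}_2=1$.

The main tool is a general estimator for the squared length of a mean. Let $L$ be
odd, and let $\vx_1,\dots,\vx_L,\vy_1,\dots,\vy_L\in\R^m$. Let $W$ be the span of
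$\vx_1,\dots,\vx_L$, and for $\vc\in W$ put
\[
\Phi(\vc)=\sup_{\vu\in W,\ \norm{\vu}\le1}
\Big|\ip{\vc}{\vu}-\med_{g\in[L]}\ip{\vy_g}{\vu}\Big|.
\]
This function is convex, continuous and coercive on $W$. Let $\hat\vc$ be its
minimizer of least norm, and define
\begin{equation}\label{eq:F}
F(\vx_1,\dots,\vx_L;\vy_1,\dots,\vy_L)=\med_{g\in[L]}\ip{\vx_g}{\hat\vc}.
\end{equation}

\begin{lemma}[Squared length of a mean]\label{lem:length}
Let $\vx_1,\dots,\vx_L,\vy_1,\dots,\vy_L$ be i.i.d.\ with mean $\vb$ and spread
$(\lambda,\tau)$. With probability at least $1-3e^{-L/50}$,
\[
\big|F-\norm{\vb}^2\big|
\le90\sqrt\lambda\,\norm{\vb}+600\lambda+1200\sqrt{\lambda\tau/L}.
\]
\end{lemma}

Estimating $\vb$ and squaring its length would incur an error of order $\tau/L$,
and in our application $\tau$ can be $m\lambda$. The estimator \eqref{eq:F} avoids
this by estimating $\vb$ only inside $W$, which has dimension at most $L$. The
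lemma needs only second moments. This matters because a rescaled sample
$\A_{ij}/p_{ij}$ can be very large. We first apply the lemma and then prove it.

An \emph{$N$-sketch} is the usual unbiased sketch, as in \cite{KDM15}: start with
the zero matrix, take $N$ samples, and for each sample $(i,j)$ add
$\A_{ij}/(Np_{ij})$ to entry $(i,j)$. If $\tilde\A$ is an $N$-sketch and
$\norm{\vw}\le1$, then
\begin{equation}\label{eq:spread}
\tilde\A\vw\ \text{ has mean }\A\vw\text{ and spread }(\kappa/N,\ \kappa\nu/N).
\end{equation}
Indeed, $\tilde\A\vw$ is the average of $N$ independent copies of a vector $\vz$
that, with probability $p_{ij}$, equals $\A_{ij}w_j/p_{ij}$ in coordinate $i$ and
zero elsewhere. So $\E\vz=\A\vw$, and $\E\vz\vz^T$ is diagonal with $i$-th entry
$\sum_jw_j^2\A_{ij}^2/p_{ij}$. By \eqref{eq:balanced}, each of these entries is at
most $\kappa$ and their sum is at most $\kappa\nu$.

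\begin{algorithm}[t]
\caption{Estimating All Sparse Variances}\label{alg:main}
\textbf{Input:} samples from $p$; parameters $\kappa,\nu,r,\xi,\eta,\delta$; $D$ as
in Theorem~\ref{thm:uniform}.
\begin{algorithmic}[1]
\STATE Take $s_0=\lceil\kappa D/\xi\rceil$ samples. Let $J$ be the set of columns
they fall in.
\STATE For each $I\subseteq J$ of size $\min\{r,|J|\}$, take a $\sqrt\xi$-net of
the unit ball of $\R^I\subseteq\R^n$, consisting of at most $(3/\sqrt\xi)^r$ points
of that ball. Let $\cN$ be the union of these nets.
\STATE Let $L$ be the least odd integer with $L\ge350D$, and let
$N=\big\lceil8100\kappa/\xi+1200\kappa\sqrt{\nu/L}/\eta\big\rceil$.
\STATE From fresh samples, form independent $N$-sketches
$\tilde\A_1,\dots,\tilde\A_{2L}$.
\STATE For $\vw\in\cN$, let
$F_{\vw}=F(\tilde\A_1\vw,\dots,\tilde\A_L\vw;\tilde\A_{L+1}\vw,\dots,\tilde\A_{2L}\vw)$.
\RETURN the function $\hat f(\vv)=F_{\vw}$, where $\vw$ is the point of $\cN$
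nearest to $\vv_J$ (ties are broken in a fixed order).
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} applies Lemma~\ref{lem:length} at each point of a net,
which exists by the standard volume bound. Its first step makes the size of the net
independent of $n$.

\begin{lemma}[Unseen columns]\label{lem:screen}
With probability at least $1-\delta/2$, every $r$-sparse unit vector $\vv$
satisfies $\norm{\A(\vv-\vv_J)}\le\sqrt{2\xi}$.
\end{lemma}

\begin{proof}
Define the mass of a set $I$ of columns as $\sum_{j\in I}\norm{\A^{(j)}}^2$. Call a
column heavy if its mass exceeds $\xi/r$. The total mass is $\tilde k\le\kappa$, so
there are at most $r\kappa/\xi$ heavy columns. Hence there are at most
$(e\kappa/\xi)^r$ sets of at most $r$ heavy columns. By \eqref{eq:balanced}, a
sample falls in a given set of mass at least $\xi$ with probability at least
$\xi/\kappa$. That set is disjoint from $J$ with probability at most
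$e^{-s_0\xi/\kappa}\le e^{-D}$.

By a union bound, with probability at least $1-\delta/2$, every set of at most $r$
heavy columns outside $J$ has mass less than $\xi$. Any set of at most $r$ columns
that are not heavy has mass at most $\xi$. So the support of $\vv-\vv_J$ has mass
at most $2\xi$, and the claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:uniform}.}
The number of samples is $s_0+2LN=O(\kappa D/\xi+\kappa\sqrt{\nu D}/\eta)$.
Condition on a set $J$ for which Lemma~\ref{lem:screen} holds. Since $|J|\le s_0$
and $r\le s_0\le2\kappa D/\xi$,
\[
\log|\cN|\le r\log\frac{es_0}{r}+r\log\frac3{\sqrt\xi}
\le r\log\frac{2e\kappa}{\xi}+r\log\frac Dr+r\log\frac3{\sqrt\xi}\le2D+D+2D.
\]
For each $\vw\in\cN$, apply Lemma~\ref{lem:length} with the spread
\eqref{eq:spread}. The total failure probability is at most
$3e^{5D-7D}\le e^{-D}\le\delta/2$, because $D>\log3$. The choice of $N$ gives
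$90\sqrt\lambda\le\sqrt\xi$, $600\lambda\le\xi$ and
$1200\sqrt{\lambda\tau/L}\le\eta$. Outside the failure event we therefore have
\[
\big|F_{\vw}-\norm{\A\vw}^2\big|\le\sqrt\xi\,\norm{\A\vw}+\xi+\eta
\qquad\text{for all }\vw\in\cN.
\]
Let $\vv$ be an $r$-sparse unit vector and $\vw$ its net point. Then
$\norm{\A(\vv-\vw)}\le\sqrt{2\xi}+\sqrt\xi\le3\sqrt\xi$. It follows that
\[
\big|\hat f(\vv)-\norm{\A\vw}^2\big|\le\sqrt\xi\,\norm{\A\vv}+4\xi+\eta,
\qquad
\big|\norm{\A\vw}^2-\norm{\A\vv}^2\big|\le6\sqrt\xi\,\norm{\A\vv}+9\xi.
\]
Adding the two inequalities proves the theorem. \qed

\paragraph{Proof of Theorem~\ref{thm:main}.}
Every $\V\in\cS$ has $\norm{\A\V}_F^2\le\min\{k,\tilde k\}\le q$, and so
$\sum_a\norm{\A\V^{(a)}}\le\sqrt{kq}$. On the event of Theorem~\ref{thm:uniform},
all $\V\in\cS$ satisfy
\[
\Big|\sum_a\hat f(\V^{(a)})-\norm{\A\V}_F^2\Big|
\le7\sqrt{\xi kq}+13k\xi+k\eta
\le\Big(\frac7{30}+\frac{13}{900}+\frac15\Big)\epsilon<\frac\epsilon2.
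\]
We finish with the surrogate argument of \cite{KDM15}. If $\V^*$ solves
\eqref{eq:spca}, then
\begin{equation}\label{eq:surrogate}
\norm{\A\hat\V}_F^2\ge\sum_a\hat f(\hat\V^{(a)})-\frac\epsilon2
\ge\sum_a\hat f(\V^{*(a)})-\frac\epsilon2\ge\norm{\A\V^*}_F^2-\epsilon.
\end{equation}
The sample count follows from $D=O(r\Lambda+\log(1/\delta))$. \qed

\paragraph{Proof of Lemma~\ref{lem:length}.}
The following fact and its proof are due to Lugosi and Mendelson
\cite{LM19a,LM19b}, as is the way $\hat\vc$ is chosen for a given $W$. We include
the argument to fix the constants.

\begin{lemma}\label{lem:majority}
Let $\vz_1,\dots,\vz_L$ be i.i.d.\ with mean zero and spread $(\lambda,\tau)$, and
let $R=10\sqrt\lambda+20\sqrt{\tau/L}$. With probability at least $1-e^{-L/50}$,
for every $\vu$ at most $L/5$ indices $g$ satisfy
$|\ip{\vz_g}{\vu}|>R\norm{\vu}$.
\end{lemma}

\begin{proof}
Let $\phi(t)=\min\{|t|/R,1\}$ and
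$T=\sup_{\norm{\vu}\le1}\frac1L\sum_g\phi(\ip{\vz_g}{\vu})$. It is enough to show
that $T\le1/5$. The function $\phi$ is $1/R$-Lipschitz with $\phi(0)=0$, and
$\E\phi(\ip{\vz_g}{\vu})\le\sqrt\lambda/R$ for $\norm{\vu}\le1$. Let $\sigma_g$ be
independent uniform signs. Symmetrization and then the contraction principle
\cite[Chapter 11]{BLM13} give
\begin{align*}
\E T&\le\frac{\sqrt\lambda}R
+\frac2L\,\E\sup_{\norm{\vu}\le1}\sum_g\sigma_g\phi(\ip{\vz_g}{\vu})\\
&\le\frac{\sqrt\lambda}R+\frac2{RL}\,\E\Big\|\sum_g\sigma_g\vz_g\Big\|
\le\frac{\sqrt\lambda+2\sqrt{\tau/L}}{R}=\frac1{10}.
\end{align*}
Changing one $\vz_g$ changes $T$ by at most $1/L$. By the bounded differences
inequality \cite[Theorem 6.2]{BLM13}, $T$ exceeds $\E T+t$ with probability at most
$e^{-2Lt^2}$. Take $t=1/10$.
\end{proof}

To prove Lemma~\ref{lem:length}, let $\vz_g=\vx_g-\vb$ and let $\mP$ be the
orthogonal projection onto $W$. We apply Lemma~\ref{lem:majority} three times, each
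time with failure probability at most $e^{-L/50}$.
\begin{enumerate}
\item[(i)] Condition on the $\vx_g$. The vectors $\mP(\vy_g-\vb)$ are then i.i.d.\
with mean zero and spread $(\lambda,L\lambda)$, since $\dim W\le L$. Thus
$R=30\sqrt\lambda$. For every $\vu\in W$ with $\norm{\vu}\le1$, a majority of the
numbers $\ip{\vy_g}{\vu}$ lie within $30\sqrt\lambda$ of $\ip{\mP\vb}{\vu}$. Hence
$\Phi(\hat\vc)\le\Phi(\mP\vb)\le30\sqrt\lambda$, and $\vd=\hat\vc-\mP\vb\in W$
satisfies $\norm{\vd}\le\Phi(\hat\vc)+\Phi(\mP\vb)\le60\sqrt\lambda$.
\item[(ii)] Apply the lemma to the $\vz_g$. Its conclusion holds for all $\vu$ at
once, so it holds for the random vector $\vd$. All but at most $L/5$ indices satisfy
$|\ip{\vz_g}{\vd}|\le(10\sqrt\lambda+20\sqrt{\tau/L})\norm{\vd}$.
\item[(iii)] Apply it to the projections of the $\vz_g$ onto the span of $\vb$,
which have spread $(\lambda,\lambda)$. All but at most $L/5$ indices satisfy
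$|\ip{\vz_g}{\vb}|\le30\sqrt\lambda\norm{\vb}$.
\end{enumerate}
Because $\vx_g\in W$, we have $\ip{\vx_g}{\mP\vb}=\ip{\vx_g}{\vb}$. Therefore
\[
\ip{\vx_g}{\hat\vc}-\norm{\vb}^2=\ip{\vz_g}{\vb}+\ip{\vb}{\vd}+\ip{\vz_g}{\vd}.
\]
For at least $3L/5$ indices, the right side is at most
$90\sqrt\lambda\norm{\vb}+600\lambda+1200\sqrt{\lambda\tau/L}$ in absolute value.
The same bound then holds for the median. \qed

\subsection{A Polynomial-Time Sketch}\label{sec:fast}

Most sparse PCA solvers take a symmetric matrix as input. We can build one by taking
medians entry by entry. Given independent $N$-sketches
$\tilde\A_1,\dots,\tilde\A_{2L}$, define
\[
\mG_{jl}=\mG_{lj}=\med_{g\in[L]}\big(\tilde\A_g^T\tilde\A_{L+g}\big)_{jl}
\qquad(1\le j\le l\le n).
\]
This takes $O(L(N^2+n^2))$ arithmetic operations.

\begin{theorem}[Sparse PCA from a Median Gram Matrix]\label{thm:fast}
Let $p$ be $(\kappa,\nu)$-balanced. Let $L$ be the least odd integer with
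$L\ge8\log(n^2/\delta)$, and let
\[
N=\Big\lceil\frac{256\,\kappa kr\min\{k\kappa,qr\}}{\epsilon^2}
+\frac{8\kappa kr\sqrt\nu}{\epsilon}\Big\rceil .
\]
With probability at least $1-\delta$, all $\V\in\cS$ satisfy
$|\trace(\V^T(\mG-\A^T\A)\V)|\le\frac\epsilon2\norm{\A}_2^2$. In that case every
maximizer of $\trace(\V^T\mG\V)$ over $\cS$ is $\epsilon$-optimal.
\end{theorem}

\begin{proof}
Let $c_j=\norm{\A^{(j)}}$, $\lambda=\kappa/N$ and $\tau=\kappa\nu/N$. By
\eqref{eq:spread}, we can write $\tilde\A_g^{(j)}=\A^{(j)}+\vz$ and
$\tilde\A_{L+g}^{(l)}=\A^{(l)}+\vz'$, where $\vz,\vz'$ are independent with mean
zero and spread $(\lambda,\tau)$. The inner product of these two columns differs
from $(\A^T\A)_{jl}$ by $\ip{\vz}{\A^{(l)}}+\ip{\A^{(j)}}{\vz'}+\ip{\vz}{\vz'}$. The
three terms are centered and uncorrelated, with total variance at most
$\lambda(c_j^2+c_l^2+\tau)$.

By Chebyshev's inequality, an error of more than two standard deviations has
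probability at most $1/4$. By Hoeffding's inequality, the median has such an error
with probability at most $e^{-L/8}\le\delta/n^2$. So, with probability at least
$1-\delta$,
\[
|(\mG-\A^T\A)_{jl}|\le2\sqrt\lambda\,(c_j+c_l)+2\sqrt{\lambda\tau}
\qquad\text{for all }j,l.
\]
Each column of $\V\in\cS$ has $\ell_1$ norm at most $\sqrt r$, and hence
\[
|\trace(\V^T(\mG-\A^T\A)\V)|
\le4\sqrt{\lambda r}\sum_{j,a}|\V_{ja}|c_j+2kr\sqrt{\lambda\tau}.
\]
The sum is at most $k\sqrt\kappa$, by Cauchy--Schwarz in each column. It is also at
most $(kr\sum_jc_j^2\norm{\V_{(j)}}^2)^{1/2}\le\sqrt{krq}$, since $\V$ has at most
$kr$ nonzero entries, $c_j\le1$ and $\norm{\V_{(j)}}\le1$. By the choice of $N$,
each of the two terms is at most $\epsilon/4$. The last claim follows as in
\eqref{eq:surrogate}.
\end{proof}

\subsection{Sampling Rows First}\label{sec:rows}

The factor $\sqrt m$ is the cost of waiting for independent samples to meet in a
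row. It disappears in the access model of Frieze, Kannan and Vempala \cite{FKV04}.
There one can draw a row with probability proportional to its squared norm, draw an
entry of a given row with probability proportional to its square, and look up row
norms and $\norm{\A}_F$.

\begin{corollary}\label{cor:rows}
In this model, given $\kappa\ge\tilde k$ and $\epsilon\in(0,1]$, one can find an
$\epsilon$-optimal solution with probability at least $9/10$ from
$O\big(\epsilon^{-2}(\kappa kqr\Lambda+\kappa^2k^{3/2}\sqrt{r\Lambda})\big)$ entries.
\end{corollary}

\begin{proof}
As in \cite{FKV04}, draw $M=\lceil320k\kappa^2/\epsilon^2\rceil$ rows and rescale
each to norm $\norm{\A}_F/\sqrt M$. Call the resulting matrix $\B$. Then $\B^T\B$
has mean $\A^T\A$ and is a sum of $M$ independent terms of Frobenius norm
$\tilde k/M$. So $\E\norm{\B^T\B-\A^T\A}_F^2\le\kappa^2/M$, and with probability at
least $19/20$ we have $\norm{\B^T\B-\A^T\A}_F\le\epsilon/(4\sqrt k)$.

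In that case $3/4\le\norm{\B}_2^2\le5/4$, and by \eqref{eq:frob} the objectives of
$\A$ and $\B$ differ by at most $\epsilon/4$ on $\cS$. The distribution
$\B_{ij}^2/\norm{\B}_F^2$ can be sampled in the model and is
$(4\kappa/3,M)$-balanced for $\B$. Apply Theorem~\ref{thm:main} to $\B$ with
accuracy $2\epsilon/5$ and $\delta=1/20$. The total loss is at most
$\frac{2\epsilon}5\cdot\frac54+2\cdot\frac\epsilon4=\epsilon$.
\end{proof}

On a sign matrix, the positions read by this procedure do not depend on the signs.
So in the range of Theorem~\ref{thm:lower}, and for $r\ge k\kappa^2/q^2$, it is
optimal among such procedures up to a factor $O(\Lambda)$.

\section{Lower Bounds}

We prove Theorem~\ref{thm:lower} with two families of random sign matrices. We first
describe what they have in common, and then treat each in turn.

\subsection{The Hard Instances}

The rows of $\A$ are i.i.d. The columns are partitioned into \emph{blocks}, and
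column $j$ has a \emph{loading} $\mu_j\in[0,1]$. To generate a row, draw an
independent uniform sign $\zeta$ for each block. Given these signs, the entries are
independent signs, and entry $j$ has mean $\zeta\mu_j$, where $\zeta$ is the sign of
its block. The second moment matrix $\Sig$ of a row has unit diagonal. For $j\ne l$,
the entry $\Sig_{jl}$ is $\mu_j\mu_l$ if $j$ and $l$ share a block, and is zero
otherwise. A column that is not assigned to a block forms a block by itself.

In both families $n$ is even and $n\ge\kappa r$. One fixed \emph{padding block} has
$n/2$ columns, each with loading $2/\sqrt\kappa\le1/2$; its purpose is to control
the stable rank. All other blocks have at most $2r$ columns. The top eigenvalue of
the padding block is $1+(n/2-1)4/\kappa$, so
\begin{equation}\label{eq:signorm}
2n/\kappa\le\norm{\Sig}_2\le3n/\kappa.
\end{equation}
The other blocks and their loadings depend on a hidden random parameter $\omega$,
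and we write $\Sig_\omega$. Say that $\V\in\cS$ is \emph{good for $\omega$} if
$\trace(\V^T\Sig_\omega\V)$ is within $6\epsilon n/\kappa$ of its maximum over
$\cS$. Let $P_\omega$ be the law, given $\omega$, of the positions and values that
the algorithm reads. The next lemma is a form of Fano's inequality.

\begin{lemma}\label{lem:fano}
Suppose that each fixed $\V\in\cS$ is good for $\omega$ with probability at most
$\beta\le1/2$. Then for an algorithm as in Theorem~\ref{thm:lower}, and for any law
$Q$ that does not depend on $\omega$,
\[
\E_\omega\KL(P_\omega\,\|\,Q)\ge\tfrac13\log(1/\beta).
\]
\end{lemma}

\begin{proof}
Given $\omega$, each entry of $\X=\A^T\A/m-\Sig_\omega$ has mean zero and variance
at most $1/m$. By Markov's inequality, with probability at least $0.99$,
\[
\norm{\X}_F\le10n/\sqrt m\le\epsilon n/(\kappa\sqrt k).
\]
On this event \eqref{eq:signorm} gives $mn/\kappa\le\norm{\A}_2^2\le4mn/\kappa$, so
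$\tilde k\le\kappa$. Moreover, by \eqref{eq:frob}, an $\epsilon$-optimal solution for
$\A$ loses at most $4\epsilon n/\kappa+2\epsilon n/\kappa$ for $\Sig_\omega$. The
output is therefore good for $\omega$ with some probability $\gamma\ge0.89$.

If the algorithm is instead given observations drawn from $Q$, its output is
independent of $\omega$ and is good with probability at most $\beta$. Let $H$ be the
binary entropy function. The data processing inequality gives
\[
\E_\omega\KL(P_\omega\,\|\,Q)\ge\gamma\log(1/\beta)-H(\gamma)
\ge0.89\log(1/\beta)-0.35\ge\tfrac13\log(1/\beta),
\]
where the last step uses $\log(1/\beta)\ge\log2$.
\end{proof}

\subsection{Nearly Tied Features}

In the first family, a good solution has to tell slightly stronger columns from
slightly weaker ones.

\paragraph{Proof of Theorem~\ref{thm:lower}(a).}
Let $n=4r\lceil\max\{k,\kappa\}\rceil$ and $\theta=192\epsilon/q<1/2$. Since
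$\max\{k,\kappa\}=k\kappa/q$,
\[
4rk\kappa/q\le n\le8rk\kappa/q,\qquad 6\epsilon n/\kappa\le\theta kr/4.
\]
Take the $2kr\le n/2$ columns that the algorithm reads least often in expectation.
Together they receive at most $2krs/n$ reads in expectation. Split them into $k$
blocks of $2r$ columns, and split each block into $r$ pairs. Place the padding block
among the remaining columns. Independently in each pair, $\omega$ gives a uniformly
chosen column the label $\sigma_j=1$ and the other column the label $\sigma_j=-1$.
The loadings are $\mu_j=1/2+\theta\sigma_j$.

\emph{A fixed solution is rarely good.} In each of the $k$ blocks, take the constant
unit vector on the $r$ columns labeled $1$. This shows that the maximum for
$\Sig_\omega$ is at least $k+k(r-1)(1/4+\theta+\theta^2)$.

Now fix $\V\in\cS$. For a labeled column $j$, let $g_j=\sum_l(\V\V^T)_{jl}$, summed
over the other columns $l$ of its block, and put $Y=\sum_j\sigma_jg_j$. Inside a
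labeled block,
\[
\mu_j\mu_l=\tfrac14+\theta^2\sigma_j\sigma_l+\tfrac\theta2(\sigma_j+\sigma_l).
\]
The last summand contributes $\theta Y$ to $\trace(\V^T\Sig_\omega\V)$. Once it is
removed, every off-diagonal entry of $\Sig_\omega$ has absolute value at most
$1/4+\theta^2$. An $r$-sparse unit vector has $\sum_{j\ne l}|v_jv_l|\le r-1$, so
\[
\trace(\V^T\Sig_\omega\V)\le k+k(r-1)(1/4+\theta^2)+\theta Y.
\]
If $\V$ is good, then $Y\ge k(r-1)-kr/4\ge kr/4$.

The variable $Y$ is a sum of independent uniform signs, one for each pair
$\{j,j'\}$, with coefficients $g_j-g_{j'}$. The squares of the coefficients sum to
at most $2\sum_jg_j^2\le4r\norm{\V\V^T}_F^2=4kr$. By symmetry and Hoeffding's
inequality, we may take $\beta=\min\{1/2,e^{-kr/128}\}$.

\emph{Each entry reveals little.} Let $Q$ be the law of the observations when
$\theta=0$. Revealing all the block signs $\zeta$ can only increase the divergence.
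Given these signs and the positions, distinct entries are independent. An entry in a
labeled column agrees with its block sign with probability $3/4\pm\theta/2$ under
$P_\omega$, and $3/4$ under $Q$. Its contribution to the divergence is at most the
$\chi^2$-divergence of these two laws, which is $4\theta^2/3$. Other entries
contribute nothing. Lemma~\ref{lem:fano} now gives
\[
\frac{4\theta^2}3\cdot\frac{2krs}n\ge\frac{kr}{384},
\qquad\text{so}\qquad
s\ge\frac n{1024\,\theta^2}\ge\frac{\kappa kqr}{256\cdot192^2\,\epsilon^2}.
\]
This proves part (a). \qed

\subsection{Hidden Groups of Identical Features}

In the second family, a good solution has to locate groups of identical columns. A
group leaves a trace only when two of its entries are read in the same row.

\paragraph{Proof of Theorem~\ref{thm:lower}(b).}
Let $d=\lfloor k\kappa/(192\epsilon)\rfloor$ and $n=2rd$. Then
$d\ge2k\kappa\ge32k$ and $6\epsilon n/\kappa\le kr/16$. Index the columns outside
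the padding block by $[r]\times[d]$. The parameter $\omega$ consists of independent
uniform injections $\pi_1,\dots,\pi_r:[k]\to[d]$. It defines $k$ disjoint
\emph{planted blocks}
\[
I_a=\{(g,\pi_g(a)):g\in[r]\},\qquad a\in[k],
\]
in which all loadings are $1$. Let $\vu_a$ be the constant unit vector on $I_a$.
Every $r$-sparse unit vector has $\vv^T\Sig_\omega\vv\le r$, with equality for each
$\vu_a$. So the maximum is $kr$.

\emph{A fixed solution is rarely good.} If $\V$ is good, then at least
$t=\lceil k/2\rceil$ of its columns satisfy $\vv^T\Sig_\omega\vv\ge7r/8$. Consider
such a column, and put $h=\lfloor r/2\rfloor+1$. At most one planted block meets the
support of $\vv$ in $h$ or more columns. Every other block $I$ contributes at most
$\frac{5r}8\norm{\vv_I}^2$ to $\vv^T\Sig_\omega\vv$. Indeed, the factor is at most
$r/2$ for a planted block or a single column, and at most $1+(r-1)/4\le5r/8$ for the
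padding block. So some $I_a$ does meet the support in at least $h$ columns. With
$z=\ip{\vv}{\vu_a}^2\le\norm{\vv_{I_a}}^2$ we get
\[
\frac{7r}8\le rz+\frac{5r}8(1-z),\qquad\text{that is,}\qquad z\ge\frac23 .
\]
The columns of $\V$ are orthonormal, so two of them cannot satisfy this for the same
$a$. Hence $t$ columns of $\V$ are matched to distinct planted blocks, and each has
$h$ elements of its support in its block.

For fixed $\V$, the number of ways to choose these columns, their blocks and their
$h$-element sets is at most $\binom ktk^t2^{rt}\le(4k\cdot4^h)^t$. Each choice is
either impossible or prescribes $ht$ different values $\pi_g(a)$. It therefore has
probability at most $(d-k)^{-ht}\le(2/d)^{ht}$. Since $4k\le d/8$, we may take
\[
\beta=(8/d)^{(h-1)t}\le\frac14,\qquad
\log\frac1\beta\ge\frac{kr}6\log\frac d8,
\]
where we used $h-1\ge r/3$.

\emph{Only pairs of entries are informative.} Let $Q$ be the law of the observations
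with no planted blocks. Given the positions, let $N_{ia}$ be the number of distinct
entries read in row $i$ and block $I_a$. These entries are copies of one uniform
sign under $P_\omega$, and independent uniform signs under $Q$. The conditional
divergence is thus
\[
\sum_{i,a}\max\{N_{ia}-1,0\}\log2\le\sum_{i,a}\binom{N_{ia}}2 .
\]
Averaging over the positions gives
\[
\KL(P_\omega\,\|\,Q)\le\binom s2mk\Big(\frac r{mn}\Big)^2\le\frac{s^2k}{8md^2}.
\]
By Lemma~\ref{lem:fano}, $s\ge\frac23d\sqrt{mr\log(d/8)}$. Finally,
$d\ge k\kappa/(384\epsilon)$ and $d\ge32$, so
$\Lambda\le\log(3072e)+\log(d/8)\le8\log(d/8)$. This proves part (b). \qed

\paragraph{Conclusion.}
The number of sampled elements needed for sparse PCA does not depend on the number
of features, and it grows only as the square root of the number of data points. Our
results are theoretical, and we have not tested the estimators on data. Three
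questions remain open. Is the factor $\Lambda$ in the first term of
Theorem~\ref{thm:main} needed? Can a sketch built in polynomial time match
Theorem~\ref{thm:main}? And does $\tilde O(\kappa k\max\{m,n\}/\epsilon^2)$ suffice
when $qr$ is much larger than $\max\{m,n\}$? Our hard instances have $n\ge qr$, so
they do not settle this last case of the question in \cite{KDM15}.

\end{document}
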